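\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\id}{\mathrm{id}}

\title{Online Learning to Rank with Top-$k$ Feedback:\\
A Short Proof of the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the game of Chaudhuri and Tewari in which a learner ranks $m$ items for $T$ rounds, is scored on the whole list, and sees the relevances of only its first $k$ items. Their main theorem says that the minimax regret for PairwiseLoss and DCG is $\Theta(T^{2/3})$ when $k=1$, and that $O(T^{2/3})$ regret can be reached efficiently for every $k$. We prove it from scratch in two short lemmas. The lower bound draws users from a finite population of fair coins and needs only the second and fourth moments of a sum of signs. It uses no partial monitoring theory and no change of measure. The upper bound sorts randomly initialized counters. The lemmas also improve the original dependence on $m$. For PairwiseLoss they give the sharp order $m^2T^{2/3}$ when $m\ge3$, $k\le m/2$ and $T\ge(m/k)^3$. We add short proofs of the contextual regret bound and of the impossibility theorems from the same paper.
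\end{abstract}

\noindent{\bf Keywords:} Learning to Rank, Online Learning, Partial Monitoring, Minimax Regret

\section{Introduction}

An online ranking system shows a list to each arriving user and improves from the ratings it collects. Ratings are costly, so it may get them only for the head of the list, although the whole list matters to the user. \citet{CT15,CT16} modeled this as a game against an oblivious adversary in which only the top $k$ of $m$ relevances are disclosed. We write CT for the second paper, and use the numbering of its August 2016 version. CT treat a \emph{non-contextual} setting, with a fixed set of items, and a \emph{contextual} one, in which items come with features.

\medskip
\noindent{\bf Non-contextual setting}: The main theorem of CT has two halves. For PairwiseLoss and Discounted Cumulative Gain (DCG), every learner has regret $\Omega(T^{2/3})$ when $m=3$ and $k=1$ (their Corollary~5 and Appendix~A). For every $m$ and $k$, an efficient learner has regret $O(\mathrm{poly}(m)\,T^{2/3})$ (their Theorem~8 and Corollaries~9--11). \citet{ZT23} extended the lower bound to all $k\le m-2$ and showed that it fails for larger $k$.

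Both papers get the lower bound by showing that the game is not locally observable and invoking the classification of partial monitoring games \citep{BFPRS14,LS19}. The probabilistic work is inside that classification. The shortest proofs of such bounds known to us \citep{CLS06,ACDK15,LS19} compare slightly biased environments, bound the relative entropy between the resulting feedback histories by a chain rule, and convert it into a testing error. For the upper bound, CT cut time into blocks, estimate block averages, and appeal to the regret bound of Follow the Perturbed Leader (FTPL).

\medskip
\noindent{\bf Our contributions}: We prove both halves without quoting any regret bound. For the lower bound, the adversary creates $N$ users whose tastes are fair coins, and sends a random one in each round. By chance alone, some ranking is ahead by about $1/\sqrt N$ per round. A learner who pays to see $\nu$ coins recovers at most about $\sqrt\nu/N$ of this. Up to constant factors in each term, the regret is thus at least
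\[
\frac{T}{\sqrt N}+\nu-\frac{T\sqrt\nu}{N}.
\]
Completing the square and taking $N$ of order $T^{2/3}$ ends the proof. For the upper bound, the learner sorts counters and occasionally moves $k$ random items to the front. Blocks and importance weights are not needed. Neither argument is longer for general $m$ and $k$, and for PairwiseLoss the two bounds match in $m$ as well as in $T$.

We have not seen the finite population used to prove a $T^{2/3}$ regret bound. The estimates applied to it are classical. One is the Khintchine bound behind the $\sqrt T$ lower bound for full information \citep{CL06}. The other is the Cauchy--Schwarz argument of \citet{OS07} for decision trees. Our upper bound combines the random querying of label efficient prediction \citep{CLS05} with the telescoping argument of \citet{KV05}. \citet{A13} sorted noisy counts under full information, and noted that the general FTPL bound can be sharpened for rankings. \citet{SN20} used monotonicity to prove stability of FTPL one coordinate at a time.

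\medskip
\noindent{\bf Contextual setting and impossibility results}: CT also prove $O(T^{2/3})$ regret for three convex surrogates. With top-1 feedback, they prove linear regret for normalized measures and for NDCG calibrated surrogates. These results are independent of the main theorem, but they too have short proofs. For the first we keep CT's gradient method and treat the three surrogates at once. For the others we use indistinguishable adversaries, an idea of \citet{PS01} that CT also use. One construction, a random partition of the items, replaces their matrix computations and numerical example.

Section~\ref{NC} covers the non-contextual setting. The main theorem is proved in full in Sections~\ref{lower} and~\ref{upper}. Section~\ref{C} covers the contextual setting, and Section~\ref{conclusion} lists some questions.

\section{Ranking with Top-$k$ Feedback: Non-Contextual Setting}
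\label{NC}

\subsection{Notation and Preliminaries}

A ranking $\sigma$ puts item $\sigma(j)\in[m]=\{1,\dots,m\}$ at position $j$. Fix position weights $w_1\ge\dots\ge w_m\ge0$ with $w_1>0$. Write $W_k=w_1+\dots+w_k$ and $W=W_m$, and let $\|\cdot\|$ be the Euclidean norm. The vector $f(\sigma)\in\reals^m$ gives each item the weight of its position. The \emph{gain} of $\sigma$ on a relevance vector $R\in[0,1]^m$ is $f(\sigma)\cdot R$. For any $x\in\reals^m$, sorting $x$ in decreasing order maximizes $f(\sigma)\cdot x$. Ties are always broken by item number.

The adversary fixes $R_1,\dots,R_T$ in advance. In round $t$ the learner picks $\sigma_t$, possibly at random, and observes $R_t(\sigma_t(1)),\dots,R_t(\sigma_t(k))$. Its regret is
\[
\Reg_T=\max_\sigma\sum_{t=1}^T f(\sigma)\cdot R_t-\E\sum_{t=1}^T f(\sigma_t)\cdot R_t .
\]
The \emph{minimax regret} $\Reg_T^*$ is the infimum over learners of the supremum over sequences. Our lower bounds use only binary $R_t$, and our upper bounds allow all of $[0,1]^m$.

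\subsection{Ranking Measures}

{\bf PairwiseLoss and SumLoss}: Let $R$ be binary with $|R|$ ones. PairwiseLoss counts the pairs in which an irrelevant item precedes a relevant one. SumLoss adds up the positions of the relevant items, so it equals PairwiseLoss plus $|R|(|R|+1)/2$. It also equals $m|R|-f(\sigma)\cdot R$ for $w_j=m-j$. Both losses therefore have regret $\Reg_T$ with these weights.

\smallskip
\noindent{\bf DCG}: Here $w_j=1/\log_2(1+j)$. If the grades lie in $\{0,\dots,n\}$, replace each grade $v$ by $(2^v-1)/(2^n-1)$ and multiply the regret by $2^n-1$.

\smallskip
\noindent{\bf Precision@$n$}: Here $w_j=1$ for $j\le n$, and $w_j=0$ otherwise.

\subsection{Minimax Regret Bound}
\label{lower}

\begin{thm}[Main theorem]\label{main}\leavevmode
\begin{enumerate}
\item[(a)] If $k\le m-2$ and $w_k>w_{m-1}>w_m$, then $\Reg^*_T=\Omega(T^{2/3})$.
\item[(b)] For all $k\le m$ and all $T$, a suitably tuned Algorithm~\ref{alg} takes $O(m\log m)$ time per round and has $\Reg_T\le3\,(m^2w_1W^2/k)^{1/3}\,T^{2/3}$.
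\end{enumerate}
In particular, PairwiseLoss, SumLoss and DCG have minimax regret $\Theta(T^{2/3})$ for $1\le k\le m-2$.
\end{thm}

Part (a) is the case $r=1$ of the next lemma. Larger $r$ serves only to get the dependence on $m$.

\begin{lem}\label{lem:lower}
Let $r\ge1$ be an integer with $h=m-2r\ge k$. Suppose that $c=w_k-w_{h+1}$ and $d=\sum_{j=h+1}^{h+r}(w_j-w_{j+r})$ are positive. Then for $T\ge cd/\|w\|^2$,
\[
\Reg^*_T\ge\frac1{18}\left(\frac{c\,d^4}{\|w\|^2}\right)^{1/3}T^{2/3}.
\]
\end{lem}

\begin{proof}
Call items $1,\dots,h$ \emph{sure} and the other $2r$ \emph{uncertain}. For each of $N$ users $u$, draw a vector $\xi_u$ with zeros at the sure items and independent fair signs at the uncertain ones. Draw $u_1,\dots,u_T$ independently and uniformly from $[N]$, and let
\[
R_t=\bar R+\tfrac12\xi_{u_t}\in\{0,1\}^m,
\]
where $\bar R$ is $1$ at sure items and $\frac12$ at uncertain items. Expectations now include these draws. It suffices to bound the average regret, since some sequence is at least as bad as the average.

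\emph{What hindsight gains.} Let $S=\sum_u\xi_u$. Form $\sigma^*$ from the identity ranking by exchanging items $j$ and $j+r$, for $h<j\le h+r$, whenever $S(j+r)>S(j)$. Each difference $S(j+r)-S(j)$ is distributed as a sum $Y$ of $2N$ fair signs. Since $\E Y^2=2N$ and $\E Y^4\le3(2N)^2$, H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt{2N/3}$. As $\E[f(\id)\cdot S]=0$, we get
\begin{equation}\label{hindsight}
\E[f(\sigma^*)\cdot\xi_{u_t}]=\frac{\E[f(\sigma^*)\cdot S]}N=\frac{d\,\E\max(Y,0)}{N}\ge\frac d{\sqrt{6N}} .
\end{equation}

\emph{What looking costs.} A \emph{probe} is an appearance of an uncertain item in the learner's top $k$. Let $\nu$ be the expected number of probes in the game. A ranking with $j$ probes has at least $j$ sure items below position $h$. Exchanging $j$ of them with the probed items raises $f(\sigma)\cdot\bar R$ by at least $jc/2$. Since $\sigma^*$ maximizes $f(\sigma)\cdot\bar R$,
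\begin{equation}\label{cost}
\E\sum_t\bigl(f(\sigma^*)-f(\sigma_t)\bigr)\cdot\bar R\ge\frac{c\nu}2 .
\end{equation}

\emph{What looking gains.} A probe of item $i$ in round $t$ shows the single sign $\xi_{u_t}(i)$. We may toss each sign at the moment it is first probed. Let $D_t(i)$ be the sum of the signs of item $i$ tossed before round $t$. Each toss adds a fair sign to one coordinate of this vector, which raises its squared norm by $1$ in conditional expectation. So $\E\|D_t\|^2\le\nu$.

Condition on the learner's random bits, on $u_1,\dots,u_{t-1}$, and on the signs tossed before round $t$. This fixes $\sigma_t$. The other signs are still fair, and $u_t$ is uniform and independent of them. Hence $\xi_{u_t}$ has conditional mean $D_t/N$, and by Cauchy--Schwarz,
\begin{equation}\label{gain}
\E[f(\sigma_t)\cdot\xi_{u_t}]=\frac{\E[f(\sigma_t)\cdot D_t]}N\le\frac{\|w\|\sqrt\nu}N .
\end{equation}

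Combine \eqref{hindsight}--\eqref{gain} and complete the square in $\sqrt\nu$:
\[
2\,\E\,\Reg_T\ge\frac{dT}{\sqrt{6N}}+c\nu-\frac{\|w\|T}N\sqrt\nu
\ge\frac{dT}{\sqrt{6N}}-\frac{\|w\|^2T^2}{4cN^2}.
\]
Let $x=(\|w\|^2T/(cd))^{2/3}\ge1$ and $N=\lceil x\rceil\le2x$. The subtracted term is at most $dT/(4\sqrt N)$. Therefore $\E\,\Reg_T\ge\frac12\bigl(\frac1{\sqrt6}-\frac14\bigr)\,dT/\sqrt{2x}\ge dT/(18\sqrt x)$, which is the claim.
\end{proof}

\noindent{\bf Discussion}: In CT's case $m=3$, $k=1$, $w=(2,1,0)$, the lemma gives $\Reg_T^*\ge T^{2/3}/31$ for every $T$. No two environments are compared. The bias that the learner must find is the chance imbalance of the population, and its conditional mean is simply the sum of the coins seen so far, divided by $N$. This is why a second moment can do the work of the chain rule and the testing inequality.

\subsection{Algorithm Attaining the Minimax Rate}
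\label{upper}

\begin{algorithm}[ht]
\caption{Count and Promote}\label{alg}
\begin{tabbing}
0: \=\quad\=\kill
1:\>Parameters: $\gamma\in(0,1]$ and $L>0$. Draw the counters $s_0$ uniformly from $[0,L]^m$.\\
2:\>{\bf For} $t=1,\dots,T$\\
3:\>\>With probability $\gamma$ let $A_t$ be a uniformly random set of $k$ items. Otherwise let $A_t=\emptyset$.\\
4:\>\>Sort the items by decreasing $s_{t-1}$, move those in $A_t$ to the front, and play the result.\\
5:\>\>Let $y_t$ equal $R_t$ on $A_t$ and $0$ elsewhere. Set $s_t=s_{t-1}+y_t$.
\end{tabbing}
\end{algorithm}

\begin{lem}\label{lem:upper}
Let $p=\gamma k/m$. Algorithm~\ref{alg} satisfies
\[
\Reg_T\le\gamma TW_k+\frac{LW}p+\frac{Tmw_1}L .
\]
\end{lem}

\begin{proof}
Let $a(x)$ be $f$ of the ranking that sorts $x$. The vectors $s_0,y_1,\dots,y_T$ are independent, and $\E y_t=pR_t$.

\emph{Telescoping.} Sorting is optimal, so $a(s_t)\cdot y_t\ge a(s_t)\cdot s_t-a(s_{t-1})\cdot s_{t-1}$. Hence for any fixed $\sigma$,
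\begin{equation}\label{btl}
\sum_t a(s_t)\cdot y_t\ge a(s_T)\cdot s_T-a(s_0)\cdot s_0\ge\sum_t f(\sigma)\cdot y_t-LW .
\end{equation}

\emph{Stability.} The weight $a_i(x)\in[0,w_1]$ of item $i$ is nondecreasing in $x(i)$ and nonincreasing in the other coordinates. Thus $a_i(s_t)\le a_i(s_{t-1}+e_i)$, where $e_i$ is the $i$th unit vector. Condition on everything except $z=s_0(i)$, and write $a_i(s_{t-1})=g(z)$. The conditional mean of $a_i(s_t)-a_i(s_{t-1})$ is at most
\[
\frac1L\int_0^L\bigl(g(z+1)-g(z)\bigr)\,dz=\frac1L\left(\int_L^{L+1}g-\int_0^1g\right)\le\frac{w_1}L .
\]
Multiplying by $y_t(i)$, summing over $i$ and averaging gives
\[
\E[a(s_t)\cdot y_t]\le p\,\E[a(s_{t-1})\cdot R_t]+pmw_1/L .
\]
Now take expectations in \eqref{btl} and divide by $p$. This shows that the sorted lists, before promotion, have regret at most $LW/p+Tmw_1/L$.

\emph{Promotion.} Moving $k$ items to the front lowers no item by more than $k$ positions. It thus costs at most $\sum_j(w_j-w_{j+k})=W_k$, where $w_j=0$ for $j>m$. It happens $\gamma T$ times in expectation.
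\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $\Lambda=(m^2w_1W^2/k)^{1/3}T^{2/3}$. If $\Lambda>TW$, the bound holds for every learner. Otherwise take $\gamma=\Lambda/(TW)$ and $L=Tmw_1/\Lambda$. Each term in Lemma~\ref{lem:upper} is then at most $\Lambda$. The time per round is that of one sort.
\end{proof}

This completes the proof of the main theorem. CT reach their upper bound through a statement about an arbitrary full information algorithm FI (their Theorem~8). We did not need it, but for completeness we give a condensed form of their argument.

Their scheme splits the items into $q=\lceil m/k\rceil$ cells of size at most $k$, and time into $K$ blocks of equal length $T/K\ge q$. In each block, a fresh uniformly random injection assigns to each cell a round in which that cell is shown on top. The entries so observed in block $b$ form a relevance vector $\hat R_b$, which FI receives when the block ends. In the other rounds of the block, the learner plays FI's current ranking $\pi_b$. (Redrawing $\pi_b$ in each round, as CT do, leaves the expected gain unchanged.)

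\begin{thm}\label{blackbox}
Suppose FI has expected regret at most $C\sqrt K$ on every sequence of $K$ relevance vectors, and one round contributes at most $C^I$ to the regret. Then this scheme has $\Reg_T\le C^IqK+CT/\sqrt K$.
\end{thm}

\begin{proof}
The vector $\hat R_b$ is independent of $\pi_b$, and its mean is the average of $R_t$ over block $b$. So playing $\pi_b$ throughout each block has expected regret $\frac TK\,\E\sum_b(f(\sigma)-f(\pi_b))\cdot\hat R_b$ against a fixed $\sigma$. This is at most $\frac TK\,C\sqrt K$, because the sequence $(\hat R_b)$ is independent of FI's random bits. The $qK$ assigned rounds add at most $C^I$ each.
\end{proof}

Equating the two terms, with the rounding of $K$ ignored as in CT, gives their bound $2(C^I)^{1/3}C^{2/3}q^{1/3}T^{2/3}$.

\subsection{Consequences for PairwiseLoss, DCG and Precision@$n$}

Substituting the weights into Theorem~\ref{main}(b) gives Corollaries~9--11 of CT, each with a smaller coefficient of $k^{-1/3}T^{2/3}$.

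\begin{center}
\begin{tabular}{lcccc}
\hline
Measure & $w_1$ & $W$ & Theorem~\ref{main}(b) & CT\\
\hline
PairwiseLoss, SumLoss & $\le m$ & $\le m^2/2$ & $2m^{7/3}$ & $O(m^{8/3})$\\
DCG, grades $0,\dots,n$ & $1$ & $\le m$ & $3(2^n-1)m^{4/3}$ & $O((2^n-1)m^{5/3})$\\
Precision@$n$ & $1$ & $n$ & $3n^{2/3}m^{2/3}$ & $O(nm^{2/3})$\\
\hline
\end{tabular}
\end{center}

For Precision@$n$ the best exponent of $T$ is $1/2$ \citep{ZT23}. For PairwiseLoss our two lemmas match up to absolute constants. The parameter choices are in Appendix~A.

\begin{cor}\label{sharp}
If $m\ge3$, $k\le m/2$ and $T\ge(m/k)^3$, the minimax regret for PairwiseLoss and SumLoss is $\Theta(m^2T^{2/3})$, with constants independent of $m$, $k$ and $T$.
\end{cor}

Thus, over a long horizon, seeing half of the list is only a constant factor better than seeing its first item.

\subsection{Linear Regret for NDCG, AP and AUC}

Let $R$ be binary and nonconstant. NDCG is DCG divided by its largest value over all rankings. Average Precision (AP) is the mean, over relevant items $i$, of the fraction of relevant items among those ranked at or above $i$. The loss AUC is PairwiseLoss divided by $|R|(m-|R|)$. Regret is defined as before, with the gain replaced by NDCG, AP or $-$AUC.

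Fix a partition of $[m]$, and let $P$ be the uniform distribution on the indicator vectors of its parts. The \emph{partition adversary} relabels the items by a uniformly random permutation $\tau$. It then draws the $R_t$ independently from the relabeled $P$.

\begin{lem}\label{blind}
With top-1 feedback, each move of the learner is independent of $\tau$.
\end{lem}

\begin{proof}
The top item lies in exactly one part. Given $\tau$, the learner's random bits and the past, the feedback is therefore $1$ with probability one over the number of parts, and $0$ otherwise. So the joint law of the random bits and the feedback does not depend on $\tau$.
\end{proof}

\begin{thm}[CT, Theorem 13]\label{normalized}
With top-1 feedback, the minimax regret is $\Omega(T)$ for NDCG and AP when $m=3$, and for AUC when $m=4$.
\end{thm}

\begin{proof}
Let $V(\sigma)$ be the expected gain of $\sigma$ under $P$. By Lemma~\ref{blind}, the learner's expected gain in each round is the average of $V$ over all rankings. A fixed ranking chosen with knowledge of $\tau$ gains $\max V$. So we only need $V$ to be nonconstant.

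For NDCG and AP take the parts $\{1\},\{2,3\}$, and let $j$ be the position of item~1. For NDCG, $2V=w_j+(W-w_j)/(w_1+w_2)$, which depends on $j$ because $w_1+w_2>1$. For AP, $V=19/24$ if $j=1$ and $V=2/3$ if $j=3$. For AUC take the parts $\{1\},\{2\},\{3,4\}$. The identity ranking has expected loss $4/9$, and its reverse has $5/9$.
\end{proof}

\section{Ranking with Top-$k$ Feedback: Contextual Setting}
\label{C}

\subsection{Problem Setting and Algorithm}

In round $t$ the learner now sees a feature matrix $X_t$, whose $m$ rows have norm at most $R_D$. It plays a score vector $s_t\in\reals^m$ and loses $\phi(s_t,R_t)$, where $R_t\in\{0,\dots,n\}^m$. It observes the relevances of the $k$ items with the highest scores. The adversary fixes all $(X_t,R_t)$ in advance, and the regret is
\[
\E\sum_t\phi(s_t,R_t)-\min_{\|\theta\|\le U}\sum_t\phi(X_t\theta,R_t).
\]
Suppose that $\phi=\sum_I\phi_I$, summed over the $M=\binom mk$ sets $I$ of $k$ items, where $\phi_I$ is nonnegative, is convex in $s$, and involves only the relevances in $I$. Suppose also that $\phi_I\le B$ for $s\in[0,1]^m$, and that $\theta\mapsto\phi_I(X_t\theta,R_t)$ has subgradients of norm at most $H$ when $\|\theta\|\le U$. CT's squared and KL surrogates have this form with $k=1$, and RankSVM has it with $k=2$ (Appendix~B).

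The learner starts from $\theta_1=0$. Let $g_{t,I}$ be a subgradient of $\theta\mapsto\phi_I(X_t\theta,R_t)$ at $\theta_t$. With probability $1-\gamma$, the learner plays $X_t\theta_t$ and sets $z_t=0$. Otherwise it plays a uniform point of $[0,1]^m$, whose top set $I$ is uniform, and sets $z_t=(M/\gamma)g_{t,I}$. It then projects $\theta_t-\eta z_t$ onto the ball of radius $U$ to get $\theta_{t+1}$.

\subsection{Regret Bound}

\begin{thm}[cf.\ CT, Theorem 19]\label{contextual}
With $\gamma=T^{-1/3}$ and $\eta=U/(MHT^{2/3})$, the regret is at most $M(B+UH)\,T^{2/3}$.
\end{thm}

\begin{proof}
This is the usual analysis of gradient descent \citep{Z03,FKM05}. Given the past, $z_t$ has mean $\sum_Ig_{t,I}$, which is a subgradient of the whole loss, and second moment at most $M^2H^2/\gamma$. For $\|\theta\|\le U$, the projection gives
\[
2\eta\,z_t\cdot(\theta_t-\theta)\le\|\theta_t-\theta\|^2-\|\theta_{t+1}-\theta\|^2+\eta^2\|z_t\|^2 .
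\]
Sum over $t$, take expectations and use convexity. The scores $X_t\theta_t$ then have regret at most $U^2/(2\eta)+\eta TM^2H^2/(2\gamma)=MUH\,T^{2/3}$. The rounds with random scores add at most $\gamma TMB$.
\end{proof}

The same proof and bound apply to CT's own gradient estimators (Appendix~B).

\subsection{Linear Regret for NDCG Calibrated Surrogates}

A surrogate $\phi$ is \emph{NDCG calibrated} \citep{RTY11} if the following holds for every distribution of $R$. Along any sequence of scores whose expected $\phi$-loss tends to its infimum, the expected NDCG tends to its maximum. Like CT, we assume that the infimum is attained, and we take $m=3$, every $X_t$ equal to the identity, and $U$ large enough to include the minimizers. Only three minimizers are needed.

\begin{thm}[CT, Theorem 21]
In this game with top-1 feedback, every NDCG calibrated surrogate has minimax regret $\Omega(T)$.
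\end{thm}

\begin{proof}
Use the partition adversary with parts of sizes $1$ and $2$, and let $J$ be the item that is alone in its part. By the formula for $V$ in the proof of Theorem~\ref{normalized}, a ranking maximizes expected NDCG given $J$ only if it puts $J$ first. There are finitely many rankings, so calibration gives a $\delta>0$ such that, for each of the three values of $J$, any score not ranking $J$ first has expected $\phi$-loss at least $\delta$ above the minimum. By Lemma~\ref{blind}, $s_t$ fails to rank $J$ first with probability $2/3$. The expected regret is thus at least $2\delta T/3$.
\end{proof}

\section{Conclusion and Future Directions}
\label{conclusion}

The $T^{2/3}$ rate for ranking with top-$k$ feedback follows from moment estimates for fair signs and a telescoping sum. We leave two questions.
\begin{itemize}
\item What is the sharp dependence on $m$ and $k$ for DCG?
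\item Can a finite population replace the change of measure in the lower bound for every partial monitoring game that is not locally observable? Our proof uses the fact that rankings without probes reveal nothing about the current user.
\end{itemize}

\appendix
\section*{Appendix A.}

\begin{proof}[Proof of Corollary~\ref{sharp}]
Here $w_j=m-j$. In Lemma~\ref{lem:upper} take $L=T^{1/3}$ and $\gamma=(m/k)T^{-1/3}\le1$, so that $p=T^{-1/3}$. Since $W_k\le km$, $W\le m^2$ and $w_1\le m$, the regret is at most $3m^2T^{2/3}$.

In Lemma~\ref{lem:lower} take $r=\lfloor(m-k+1)/3\rfloor$. As $m-k\ge2$, we have $r\ge1$ and hence $r\ge(m-k+1)/6\ge m/12$. Then $c=m-k+1-2r\ge r$, which gives $h\ge k$, and $d=r^2$. Because $c+2r\le m$, we have $cd\le m^3/27\le\|w\|^2\le m^3$. The lemma therefore applies for every $T\ge1$, and gives $\Reg_T^*\ge r^3T^{2/3}/(18m)=\Omega(m^2T^{2/3})$.
\end{proof}

\section*{Appendix B.}

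{\bf Constants in Theorem~\ref{contextual}}: Let $\rho=\max(R_DU,n)\ge1$. This bounds every relevance, and every entry of $X_t\theta$ in absolute value. Differentiating each term gives the values below.

\begin{center}
\begin{tabular}{lclcc}
\hline
Surrogate & $I$ & $\phi_I(s,R)$ & $B$ & $H$\\
\hline
Squared & $\{i\}$ & $(s(i)-R(i))^2$ & $\rho^2$ & $4\rho R_D$\\
KL & $\{i\}$ & $e^{s(i)}-e^{R(i)}\bigl(1+s(i)-R(i)\bigr)$ & $\rho e^\rho$ & $e^\rho R_D$\\
RankSVM & $\{i,j\}$ & $\max(0,1+s(j)-s(i))$ if $R(i)>R(j)$ & $2$ & $2R_D$\\
\hline
\end{tabular}
\end{center}

The RankSVM term is $0$ if $R(i)=R(j)$. The KL constants are exponential, as is the constant obtained in CT's proof.

\medskip
\noindent{\bf CT's estimators}: For KL and RankSVM, CT play as we do but update in every round. They use $z_t=g_{t,I}/P_t(I)$, where $I$ is the top set and $P_t(I)\ge\gamma/M$ is its conditional probability. The conditional mean is again $\sum_Ig_{t,I}$, and the second moment is $\sum_I\|g_{t,I}\|^2/P_t(I)\le M^2H^2/\gamma$.

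For the squared loss they compute $2X_t^\top X_t\theta_t$ exactly and estimate only $-2X_t^\top R_t$ in this way. The two parts have $L^2$ norms at most $2m\rho R_D$ and $2m\rho R_D/\sqrt\gamma$, so the second moment is again at most $M^2H^2/\gamma$. The proof of Theorem~\ref{contextual} uses nothing about $z_t$ beyond its mean and this bound.

\end{document}
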